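# A Short Proof of the Sample Complexity Bound for Dissimilarity Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *dissimilarity bandit*, every arm returns a noisy vector in $\mathbb R^d$, and the learner must find the two arms whose means are farthest apart in a given seminorm. The main theorem of Battellani, Metelli, and Trovò (2024) bounds the sample complexity of their algorithm for this task, `Successive Elimination for Dissimilarity` (`SED`). We give a self-contained proof of about one page. It rests on one Gaussian integral, the triangle inequality, and the bound $2\log x\le x$, and it needs neither subexponential variables nor Bernstein's inequality. The proof covers both versions of `SED` with their original confidence radii, and it does not require the components of an observation to be independent.

## 1 INTRODUCTION

In fixed-confidence *Best-Arm Identification* (BAI, Even-Dar et al., 2002), a learner samples the arms of a multi-armed bandit until it can name the best one with error probability at most $\delta$. Battellani et al. (2024), henceforth BMT, introduced a variant in which observations are vectors and the answer is the most dissimilar *pair* of arms. Their main result (BMT, Theorem 3.3) bounds the sample complexity of `SED` by a sum with one term per arm, although the number of candidate answers is quadratic in the number of arms.

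**Motivation** The original proof goes through five lemmas and quotes four results on subgaussian and subexponential variables. Much of this work controls the fluctuations of the squared estimation error around its mean. The confidence radius of `SED` is large enough that a single uncentered exponential moment suffices, and this moment can be computed directly. The elimination time can likewise be bounded without solving an inequality up to its $\log\log$ term.

**Original Contributions** We provide:

- a short proof of the main theorem of BMT that uses none of their lemmas and no concentration inequality beyond Markov's (Section 3);
- within that proof, two steps that the original leaves out, namely the survival of the optimal pair and the count of the pulls of its two arms (Section 3.2);
- a check that nothing is lost, including the explicit constants of the original analysis (Section 4).

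The individual techniques are classical and are credited in Section 5. Appendix A contains the complete proof.

## 2 PROBLEM FORMULATION

**Notation** There are $K$ arms. Arm $i\in[\![K]\!]:=\{1,\dots,K\}$ carries an i.i.d. sequence $\boldsymbol x_{i,1},\boldsymbol x_{i,2},\dots$ in $\mathbb R^d$ with mean $\boldsymbol\mu_i$, and its $s$-th pull reveals $\boldsymbol x_{i,s}$. The sample mean $\widehat{\boldsymbol\mu}_{i,t}:=\frac1t\sum_{s\le t}\boldsymbol x_{i,s}$ is thus defined for every $t\ge1$, whether or not the arm is pulled $t$ times.

**Assumption 2.1** (Subgaussian Observations). *There is a known $\sigma>0$ such that, for every arm $i$ and every $\boldsymbol\lambda\in\mathbb R^d$,*

$$\mathbb E\, e^{\langle\boldsymbol\lambda,\,\boldsymbol x_{i,1}-\boldsymbol\mu_i\rangle}\le e^{\sigma^2\|\boldsymbol\lambda\|_2^2/2}.$$

BMT assume independent $\sigma^2$-subgaussian components. Their assumption implies ours, by multiplying the $d$ moment generating functions.

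**Assumption 2.2** (Seminorm Dissimilarity). *The dissimilarity of a pair $p=\{i,j\}$ of distinct arms is $w_p:=\|\boldsymbol\mu_i-\boldsymbol\mu_j\|$, where $\|\cdot\|$ is a known seminorm.*

We write $L:=\max_{\|\boldsymbol x\|_2=1}\|\boldsymbol x\|$, so that $\|\boldsymbol x\|\le L\|\boldsymbol x\|_2$ for all $\boldsymbol x$.

**Optimality** As in BMT, a unique pair $p^*=\{i^*,j^*\}$ attains $w^*:=\max_p w_p$. The gaps of a pair $p$ and of an arm $i$ are

$$\Delta_p:=w^*-w_p,\qquad \Delta_i^*:=\min_{p\ni i}\Delta_p .$$

For $K=2$ there is only one pair, so we take $K\ge3$. Uniqueness then gives $w^*>0$, and $\Delta_i^*>0$ for every $i\notin p^*$.

**Best-Arm Identification Framework** Given $\delta\in(0,1)$, the learner pulls arms, stops, and returns a pair. Its *sample complexity* $\tau$ is the total number of pulls. We seek an event of probability at least $1-\delta$ on which the output is $p^*$ and $\tau$ obeys a deterministic bound.

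## 3 ALGORITHM

We first recall `SED`. Let

$$m_t:=\max\Big\{d,\ \log\frac{2Kt^2}{\delta}\Big\},\qquad r_t:=4\sigma\sqrt{\frac{m_t}{t}},$$

and let $\mathcal C_{i,t}$ be the closed Euclidean ball with center $\widehat{\boldsymbol\mu}_{i,t}$ and radius $r_t$. In phase $t$, the algorithm assigns an interval $[\ell_{p,t},u_{p,t}]$ to each remaining pair $p=\{i,j\}$. BMT give two versions.

- *Exact version* (their Algorithm 1). The endpoints are the minimum and the maximum of $\|\boldsymbol x-\boldsymbol y\|$ over $(\boldsymbol x,\boldsymbol y)\in\mathcal C_{i,t}\times\mathcal C_{j,t}$.
- *Efficient version* (their Equation 6). The endpoints are $\|\widehat{\boldsymbol\mu}_{i,t}-\widehat{\boldsymbol\mu}_{j,t}\|\mp2Lr_t$.

> **Algorithm 1** `SED` (Battellani et al., 2024)
>
> 1. Let $\mathcal S$ be the set of all pairs, and pull every arm once.
> 2. For phases $t=1,2,\dots$, as long as $|\mathcal S|>1$:
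>    - set $\widetilde w_t:=\max_{p\in\mathcal S}\ell_{p,t}$;
>    - remove from $\mathcal S$ every $p$ with $u_{p,t}\le\widetilde w_t$;
>    - pull once every arm that belongs to a pair still in $\mathcal S$.
> 3. Return the pair in $\mathcal S$.

At the start of phase $t$, every arm appearing in $\mathcal S$ has been pulled exactly $t$ times, so the intervals depend only on observed data.

### 3.1 Sample Mean Concentration

Probability enters the analysis only through the following lemma.

**Lemma 3.1** (Good Event). *Under Assumption 2.1, the event*

$$\mathcal E:=\big\{\|\widehat{\boldsymbol\mu}_{i,t}-\boldsymbol\mu_i\|_2<r_t\ \text{ for all } i\in[\![K]\!],\ t\ge1\big\}$$

*has probability at least $1-\delta$.*

The proof integrates the subgaussian inequality over $\boldsymbol\lambda$. The strict inequality in $\mathcal E$ will prevent the optimal pair from being removed in a tie.

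### 3.2 Sample Complexity Analysis

On $\mathcal E$, every interval contains the true dissimilarity of its pair, and a pair can survive only if its interval meets that of $p^*$. This gives the second lemma.

**Lemma 3.2** (Surviving Pairs). *Under Assumption 2.2 and on $\mathcal E$, neither version of `SED` ever removes $p^*$, and every pair $p$ that survives phase $t$ satisfies $\Delta_p<8Lr_t$.*

It remains to count pulls. For $i\notin p^*$, put $h_i:=\sigma^2/(\Delta_i^*)^2$ and $y_i:=h_i\sqrt{K/\delta}$. The quantity in the theorem of BMT is

$$B:=\sum_{i\notin p^*}h_i\max\{d,\ \log y_i+\log\log y_i\},$$

where we read the maximum as $d$ if $y_i\le1$.

**Theorem 3.3.** *For $i\notin p^*$, let*

$$a_i:=\Big(\frac{32L\sigma}{\Delta_i^*}\Big)^2,\qquad \alpha_i:=2a_i\sqrt{\frac{2K}{\delta}},\qquad T_i:=a_i\max\{d,\ 4\log\alpha_i\}.$$

*Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, either version of `SED` stops, returns $p^*$, and satisfies*

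$$\tau\ \le\ K+2+3\sum_{i\notin p^*}T_i\ \le\ K+2+C_L\,B, \tag{1}$$

*where $C_L$ depends only on $L$.*

In terms of the complexity index $H\!P:=\sum_{i\notin p^*}h_i$ of BMT, the last term is $\widetilde O\big(H\!P\cdot\max\{d,\log(1/\delta)\}\big)$.

## 4 DISCUSSION

In this section, we compare first the statements and then the proofs.

### 4.1 Strength of the Statement

**The Initial Pulls** BMT write their bound as $\tau\le O(B)$. The constant in their proof depends on $L$, as ours does. Their notation also suppresses the initial pulls, which we display.

This is no loss of strength. Since $\tau\ge K$ on every run, the bound $\tau\le O(B)$ can hold on a class of instances only if $K=O(B)$ on that class, and then Equation (1) gives $\tau\le O(B)$. For example, if $\Delta_i^*\le\sigma\sqrt d$ for all $i$, then $K+2\le5(K-2)\le5B$.

Without some such condition, an additive term is necessary. Take $d=1$, the absolute value as seminorm, three Gaussian arms with means $0,\frac12,1$ and variance $\sigma^2$, and $\delta=\sigma^6$. As $\sigma\to0$, we have $B=O(\sigma^2\log(1/\sigma))\to0$, whereas $\tau\ge3$.

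**Explicit Constants** The appendix of BMT (Equation 51, with $c=32L$) bounds the number of phases of arm $i$ by

$$a_i\max\{d,\ 2(\log\alpha_i+\log\log\alpha_i+\log2)\}, \tag{2}$$

through a lemma that requires $\alpha_i\ge e$. One extra substitution in our proof gives exactly this expression (Remark A.1).

### 4.2 Comparison of the Proofs

Both proofs follow the usual plan for successive elimination. Table 1 lists what each step requires.

| Step | BMT | This paper |
|---|---|---|
| Concentration | Their Lemmas A.1 and 3.1, quoting a subgaussian moment bound, the subexponentiality of squares, its stability under independent sums, and Bernstein's inequality, followed by the inversion of a two-regime tail | One integral and Markov's inequality |
| Elimination | Their Lemmas 3.2 and A.2, which convert the confidence balls, reduce the exact test to the efficient one, and compare empirical gaps | Two intervals of length at most $4Lr_t$ overlap |
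| Solving for $t$ | Their Lemma A.3, which verifies a candidate solution when $\alpha_i\ge e$ | $2\log x\le x$, with no condition on $\alpha_i$ |
| Survival of $p^*$ | Not argued explicitly | Equation (6) |
| Pulls of $i^*$ and $j^*$ | Absent from their Equation 52 | At most two per phase |

Table 1: Ingredients of the two proofs.

We know of no other proof of the theorem. One could shorten the original by quoting a norm concentration inequality from Section 5 in place of its Lemma A.1. This would move that step's work into the citation and leave the other four lemmas in place. The proofs of those inequalities also involve a net, a variational argument, or an optimization over a free parameter. None of these is needed for the radius that `SED` uses.

## 5 RELATED WORKS

**Successive Elimination** The setting, the algorithm, the gaps $\Delta_i^*$, and the theorem are due to BMT. So is the use of the triangle inequality in Equation (5). Working on one time-uniform event and comparing gaps with confidence widths goes back to Even-Dar et al. (2002). Tirinzoni and Degenne (2022) study elimination for general identification problems, using likelihood ratio tests. Drawing all observations in advance is a standard device (Lattimore and Szepesvári, 2020). Bounding a logarithm by a linear function to solve an implicit inequality is also standard; see Shalev-Shwartz and Ben-David (2014, Appendix A) for inequalities of this kind.

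**Concentration of Subgaussian Vectors** Equation (3) averages a moment generating function against a Gaussian weight. It is a special case of the argument of Hsu et al. (2012) for quadratic forms, and its scalar form appears in textbooks (Wainwright, 2019, Chapter 2). In the bandit literature, the idea is known as the method of mixtures (Abbasi-Yadkori et al., 2011). Other routes to norm concentration use nets (Rigollet and Hütter, 2023, Theorem 1.19) or averages over the sphere (Liu et al., 2025). Chugg et al. (2023) derive time-uniform confidence spheres by variational methods. Several of these works give sharper radii than $r_t$, but the analysis of `SED` does not need them.

## 6 CONCLUSION

We have proved the sample complexity theorem for `SED` from one exponential moment, the overlap of two intervals, and a linear bound on the logarithm. The argument treats both versions of the algorithm together and accounts for every pull. It also shows that the sample mean and the original radii remain valid for dependent components, provided that the observation vector is jointly subgaussian. We have not revisited the separate lower bound of BMT, or the gap in $d$ between their upper and lower bounds.

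## A Proofs

**Lemma 3.1** (restated). $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Fix $i$ and $t$, and let $\boldsymbol z:=\sqrt t\,(\widehat{\boldsymbol\mu}_{i,t}-\boldsymbol\mu_i)/\sigma$. The $t$ observations are independent, so Assumption 2.1 gives $\mathbb E\,e^{\langle\boldsymbol\lambda,\boldsymbol z\rangle}\le e^{\|\boldsymbol\lambda\|_2^2/2}$. Completing the square and using Tonelli's theorem, we get

$$\pi^{d/2}\,\mathbb E\,e^{\|\boldsymbol z\|_2^2/4}=\int_{\mathbb R^d}\mathbb E\,e^{\langle\boldsymbol\lambda,\boldsymbol z\rangle-\|\boldsymbol\lambda\|_2^2}\,\mathrm d\boldsymbol\lambda\le\int_{\mathbb R^d}e^{-\|\boldsymbol\lambda\|_2^2/2}\,\mathrm d\boldsymbol\lambda=(2\pi)^{d/2}. \tag{3}$$

By Markov's inequality and the definition of $m_t$,

$$\mathbb P\big(\|\widehat{\boldsymbol\mu}_{i,t}-\boldsymbol\mu_i\|_2\ge r_t\big)=\mathbb P\big(\|\boldsymbol z\|_2^2\ge16m_t\big)\le2^{d/2}e^{-4m_t}\le e^{-m_t}\le\frac{\delta}{2Kt^2}. \tag{4}$$

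The sum of these bounds over $i$ and $t$ is at most $\delta$. □

**Lemma 3.2** (restated). *On $\mathcal E$, the pair $p^*$ is never removed, and every pair $p$ that survives phase $t$ satisfies $\Delta_p<8Lr_t$.*

*Proof.* Fix a phase and drop the index $t$. For $p=\{i,j\}$ and $(\boldsymbol x,\boldsymbol y)\in\mathcal C_i\times\mathcal C_j$,

$$\Big|\,\|\boldsymbol x-\boldsymbol y\|-\|\widehat{\boldsymbol\mu}_i-\widehat{\boldsymbol\mu}_j\|\,\Big|\le\|\boldsymbol x-\widehat{\boldsymbol\mu}_i\|+\|\boldsymbol y-\widehat{\boldsymbol\mu}_j\|\le2Lr. \tag{5}$$

Hence, in both versions, $[\ell_p,u_p]$ has length at most $4Lr$ and contains all these values $\|\boldsymbol x-\boldsymbol y\|$. On $\mathcal E$, one of them is $w_p$. In particular, every $\ell_p$ is at most $w^*$, so $\widetilde w\le w^*$.

Since $\boldsymbol\mu_{i^*}$ is interior to $\mathcal C_{i^*}$, we may take $\boldsymbol x=\boldsymbol\mu_{i^*}+\varepsilon(\boldsymbol\mu_{i^*}-\boldsymbol\mu_{j^*})$ and $\boldsymbol y=\boldsymbol\mu_{j^*}$ for a small $\varepsilon>0$. This gives

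$$u_{p^*}\ge(1+\varepsilon)w^*>w^*\ge\widetilde w, \tag{6}$$

so no phase removes $p^*$. A surviving pair $p$ therefore has $u_p>\widetilde w\ge\ell_{p^*}$, and

$$\Delta_p\le u_{p^*}-\ell_p<(u_{p^*}-\ell_{p^*})+(u_p-\ell_p)\le8Lr. \tag{7}$$

□

**Theorem 3.3** (restated). *With probability at least $1-\delta$, `SED` stops, returns $p^*$, and satisfies Equation (1).*

*Proof.* By Lemma 3.1, it suffices to work on $\mathcal E$. Suppose that an arm $i\notin p^*$ is pulled in phase $t$. Some pair containing $i$ survived that phase, so Lemma 3.2 gives $\Delta_i^*<8Lr_t$, that is, $t<a_im_t$. With $x:=t/(2a_i)$, this reads

$$2x<\max\{d,\ 2\log\alpha_i+2\log x\}. \tag{8}$$

Since $2\log x\le x$ for all $x>0$, either $2x<d$ or $x<2\log\alpha_i$. In both cases $t=2a_ix<T_i$. Thus arm $i$ is pulled at most $T_i$ times after its initial pull.

Phase $t+1$ takes place only if a pair other than $p^*$ survives phase $t$. Such a pair contains an arm $i\notin p^*$, which is then pulled in phase $t$. Hence there are at most $1+\max_{i\notin p^*}T_i$ phases. The algorithm therefore stops, and it returns $p^*$ by Lemma 3.2. Each of the two arms of $p^*$ is pulled once per phase, so

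$$\tau\le K+\sum_{i\notin p^*}T_i+2\Big(1+\max_{i\notin p^*}T_i\Big)\le K+2+3\sum_{i\notin p^*}T_i .$$

Finally, $a_i=1024L^2h_i$ and $\alpha_i=2048\sqrt2\,L^2y_i$. As $d\ge1$, we have $3T_i\le C_Lh_i\max\{d,\log y_i\}$ for a constant $C_L$ depending only on $L$. This maximum is at most the one in $B$, because $\log y_i>d$ implies $\log\log y_i>0$. □

**Remark A.1.** If $2x\ge d$, substituting $x<2\log\alpha_i$ into the right-hand side of Equation (8) gives $x<\log\alpha_i+\log\log\alpha_i+\log2$. Hence, whenever $\alpha_i>1$, the first bound in Equation (1) also holds with $T_i$ replaced by the expression (2) of BMT.
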